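# Proximal Elliptic Regularization and Waves Emitted by Boundary Layers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study whether the individual iterates of the proximal elliptic regularization method for the Dirichlet convection-diffusion problem converge uniformly in the diffusion coefficient. Their error is represented by a wave which is emitted by the outflow boundary. For convex polytopes and smooth convex domains, uniform convergence in $L^2$ is proved if the transport operator is monotone, the flow has no trapped trajectories, the reduced solution has a mild regularity, and almost all emitted rays are reflected regularly. These conditions hold, in particular, for constant nonzero convection, smooth nonnegative reaction and Lipschitz right-hand sides on every convex polytope. With a constant regularization parameter and an outflow layer, the uniform error of the $k$-th iterate is at least of order $k^{-1/4}$. This is the exact order for constant oblique convection without reaction on a rectangle. Pointwise uniform convergence can fail far from all layers, even on a square with analytic data. In dimension $d\ge3$ a paraboloidal outflow boundary can make the iterates unbounded at its focus.

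**Keywords:** proximal point algorithms, elliptic regularization, convection-diffusion problem, boundary layers, defect correction, propagation of singularities.

**AMS subject classification:** 35B25, 35L20, 47H05, 65J10, 65N12

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. We write $\|\cdot\|$ for the $L^2$-norm and $(u,w)=\int_\Omega uw\,dx$. The space $V=H^1_0(\Omega)$ is normed by $\|\nabla\cdot\|$.

For $0<\epsilon\le1$ we consider the problem

$$\text{find } u_\epsilon\in V:\qquad -\epsilon\Delta u_\epsilon+Lu_\epsilon=f,\qquad L:=b\cdot\nabla+c, \tag{1}$$

where $f\in L^2(\Omega)$, the coefficients $b,c$ are smooth on $\bar\Omega$, and throughout the paper

$$\mu:=c-\tfrac12\operatorname{div}b\ge0 .$$

KAPLAN and TICHATSCHKE [8, Subsection 4.2] applied the proximal point method (see [15]) to (1), with the Dirichlet integral as regularizing functional. Their aim is to replace one singularly perturbed problem by a sequence of unperturbed ones, in which the layers build up step by step. They prove strong convergence in $V$ for each fixed $\epsilon$.

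The guaranteed contraction factor, however, tends to 1 as $\epsilon\to0$. In the presence of a layer the convergence in $V$ cannot be uniform, because $u_\epsilon$ is unbounded in $V$ whereas the $k$-th iterate stays bounded. This leads to the question studied here:

*Do the iterates converge uniformly in $\epsilon$ in the norm of $L^2(\Omega)$, and do they so at points away from the layers?*

The two parts of the question have different answers.

- Under Assumptions 1 and 2 below (convex domain, no trapped trajectories, mild regularity of the reduced solution, regular reflection of almost all rays), the iterates converge in $L^2$ uniformly in $\epsilon$. No averaging is needed, and the regularization parameters may stay away from 0 (Theorem 1). Proposition 1 verifies the assumptions for two classes of problems.
- Under Assumption 1, with a constant parameter and an outflow layer, the uniform $L^2$-error of every iterate is at least $c_0k^{-1/4}$ (Theorem 2). For constant oblique convection on a rectangle, with $c=0$ and Lipschitz $f$, the order $k^{-1/4}$ is attained, and the upper bound holds at interior points as well (Theorem 3).
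- At the focus of a parabolic outflow boundary, for suitable data and any constant parameter, the uniform error is at least $c_0k^{(d-2)/4}$ along a subsequence (Theorem 4). In the plane this carries over to a square with analytic data, hence to the setting of [8].

The reason for this behaviour is that the solution of (1), as a function of $1/\epsilon$, is the Laplace transform of a solution of a hyperbolic equation. The outflow layer thus sends a wave upstream. Its effect on $u_\epsilon$ is negligible away from the layer, but the iterates feel its reflections and its foci.

With a constant parameter the method is the continuous form of defect correction with artificial viscosity; see HEMKER [6], ERVIN and LAYTON [3], AXELSSON and LAYTON [2]. The estimates in [2], [3] concern a fixed number of corrections with a small artificial viscosity. We deal with the opposite regime, for which we know of no earlier $\epsilon$-uniform result on individual iterates.

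Several ideas come from elsewhere. For $\epsilon=0$, $c=0$ and constant $b$ the method is the implicit Euler scheme for linear Rossby waves. Their reflection was described by LONGUET-HIGGINS [11], and their oscillating boundary layers by LIGHTHILL [10]. PINSKY and TAYLOR [14] explained the pointwise divergence of Fourier integrals by the focusing of waves. Laguerre kernels are familiar from powers of Cayley transforms (cf. [4]). We also use exponential weights [16], the multiplier proof of hidden boundary regularity [9], and an analogue of the relation between singularities and sojourn times in scattering theory [13].

Section 2 describes the method and the assumptions, and Section 3 contains the convergence analysis. Particular geometries are treated in Section 4. Section 5 states what remains open.

## 2 Proximal elliptic regularization

Let $\{\chi_k\}$ be a sequence with $0<\chi_k\le\bar\chi<\infty$.

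**Method:** Starting with $u^0_\epsilon=0$, solve at the $k$-th step

$$(\mathbf{P^k})\qquad \text{find } u^k_\epsilon\in V:\quad -\epsilon\Delta u^k_\epsilon+Lu^k_\epsilon-\chi_k\Delta(u^k_\epsilon-u^{k-1}_\epsilon)=f .$$

This is the method of [8] with the functional $\frac12\|\nabla\cdot\|^2$ and exact steps. Discretized and inexact steps are considered in Corollary 1.

Let $\Gamma_+$ and $\Gamma_-$ consist of the smooth boundary points with $b\cdot\nu>0$ and $b\cdot\nu<0$, respectively. Let $\Gamma_0$ consist of the smooth boundary points near which $b\cdot\nu$ vanishes identically. Put

$$\rho(x)=\operatorname{dist}(x,\Gamma),\qquad \theta(x)=\operatorname{dist}(x,\Gamma_-).$$

**Assumption 1**

(1-i) $\Omega$ is convex, and it is a polytope or has a $C^\infty$-boundary;

(1-ii) there is $\phi\in C^\infty(\bar\Omega)$ with $b\cdot\nabla\phi\ge1$;

(1-iii) $f=Lv$ with a function $v\in H^1(\Omega)$ satisfying $v^2\le C\theta$.

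Thus $v$ solves the reduced problem and vanishes on $\Gamma_-$. Characteristic parts of the boundary are admitted.

A *ray* is a solution of

$$\dot x=2\xi+b(x),\qquad \dot\xi=-Db(x)^T\xi,\qquad \dot s=|\xi|^2,\qquad H(x,\xi):=|\xi|^2+b(x)\cdot\xi=0. \tag{2}$$

At the boundary, $\xi$ is replaced by $\xi-(\dot x\cdot\nu)\nu$, so that $\dot x$ is reflected specularly. We call $s$ the *delay*. If $\xi=0$ at one point of an arc, then the arc is a streamline, with $\xi\equiv0$ and constant delay.

The ray *emitted* by $\bar x\in\Gamma_+$ has the initial values $x=\bar x$, $\xi=-(b\cdot\nu)\nu$, $s=0$. It is *regular* on $[0,t]$ if during this time it meets $\Gamma$ finitely often, always at smooth points and transversally.

**Assumption 2** Almost every point of $\Gamma\setminus(\Gamma_-\cup\Gamma_0)$ belongs to $\Gamma_+$ and emits a ray which is regular on every bounded interval.

**Remark 1** By (1-ii), for small $\kappa>0$ every ray satisfies

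$$\frac{d}{dt}\big(s+\kappa\phi(x)\big)=|\xi+\kappa\nabla\phi|^2+\kappa\, b\cdot\nabla\phi-\kappa^2|\nabla\phi|^2\ge\frac\kappa2 . \tag{3}$$

Let $\Gamma^S\subset\Gamma_+$ be the open set of points whose ray is regular on some $[0,t]$ with $s(t)>S$. By (3) and Assumption 2, the set $\Gamma^S\cup\Gamma_0\cup\Gamma_-$ has full measure in $\Gamma$ for every $S$. ◇

## 3 Convergence analysis

Fix $\chi>0$. Positive constants $C,c_0$ may depend on $\chi$ and the data, but not on $\epsilon$ or the iteration index. We compare the method with the sequence

$$y^n\in V,\qquad -\chi\Delta(y^n-y^{n-1})+Ly^n=f,\qquad y^0=0,$$

and put $e^n=v-y^n$. The operator $T=(-\chi\Delta+L)^{-1}(-\chi\Delta)$ is nonexpansive in $V$, and $y^n-y^{n-1}=T^{n-1}y^1$. Hence

$$T^ny^j=e^n-e^{n+j}. \tag{4}$$

For $\operatorname{Re}p>0$ and $g\in H^1(\Omega)$ let

$$\mathcal R(p)=(-\Delta+pL)^{-1}:V'\to V,\qquad F_g(p)=g-p\,\mathcal R(p)Lg .$$

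In particular, $F_v(1/\epsilon)=v-u_\epsilon$. The factorization

$$-\chi(1-\zeta)\Delta+L=(-\chi\Delta+L)(I-\zeta T),\qquad|\zeta|<1, \tag{5}$$

gives the generating function

$$\sum_{n\ge1}e^n\zeta^{n-1}=\frac{F_v(p)}{1-\zeta},\qquad p=\frac1{\chi(1-\zeta)} . \tag{6}$$

These formulas and the next lemma use only $\mu\ge0$ and $f=Lv$ with $v\in H^1(\Omega)$.

**Lemma 1** Let $\chi=\bar\chi+1$ and $T_j=(-(\epsilon+\chi_j)\Delta+L)^{-1}(-\chi_j\Delta)$. Every product of $k$ operators $T_j$ has the form $\sum_{n\ge k}a_nT^n$ with $a_n\ge0$ and $\sum a_n\le1$. Moreover,

$$u_\epsilon-u^k_\epsilon=\sum_{n\ge k}a_n'e^n\qquad\text{with}\quad\sum|a_n'|\le2 .$$

*Proof.* By (5),

$$T_j=\frac{\chi_j}{\chi}\sum_{n\ge1}\Big(1-\frac{\epsilon+\chi_j}{\chi}\Big)^{n-1}T^n .$$

The coefficients are nonnegative with sum $\chi_j/(\epsilon+\chi_j)$, which proves the first claim. By (6) with $\zeta=1-\epsilon/\chi$, we have $u_\epsilon=(1-\zeta)\sum_{j\ge1}\zeta^{j-1}y^j$. Insert this into $u_\epsilon-u^k_\epsilon=T_k\cdots T_1u_\epsilon$ and use (4). □

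So the single sequence $\{e^n\}$ controls all $\epsilon$ and all admissible parameters. In the sequel $L^*=-b\cdot\nabla+c-\operatorname{div}b$.

**Lemma 2** Let (1-ii) hold, and let $M=L$ or $M=L^*$.

(a) If $\psi^n\in V$ and $-\chi\Delta(\psi^n-\psi^{n-1})+M\psi^n=h^n$, then

$$\|\nabla\psi^N\|^2+\sum_{n=1}^N\|\psi^n\|^2\le C\Big(\|\nabla\psi^0\|^2+\sum_{n=1}^N\|h^n\|^2\Big).$$

(b) If $\psi\in V$, $-\Delta\psi+pM\psi=h$ and $\operatorname{Re}p\ge\sigma>0$, then $\|\nabla\psi\|+|p|\,\|\psi\|\le C(\sigma)\|h\|$.

*Proof.* Use the weight $\varrho=e^{-\kappa\phi}$ for $L$ and $\varrho=e^{\kappa\phi}$ for $L^*$. Let $\|\cdot\|_\varrho$ be the weighted norm and $B=\max|\nabla\phi|$. Integration by parts gives $\operatorname{Re}(M\psi,\varrho\bar\psi)\ge\frac\kappa2\|\psi\|_\varrho^2$.

(a) Test with $\varrho\psi^n$. The term containing $\nabla\varrho$ is bounded in modulus by

$$\tfrac\chi2\|\nabla(\psi^n-\psi^{n-1})\|^2_\varrho+\tfrac\chi2\kappa^2B^2\|\psi^n\|^2_\varrho .$$

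For $\kappa=1/(2\chi B^2)$ we obtain

$$\tfrac\chi2\big(\|\nabla\psi^n\|^2_\varrho-\|\nabla\psi^{n-1}\|^2_\varrho\big)+\tfrac\kappa4\|\psi^n\|^2_\varrho\le\|h^n\|_\varrho\|\psi^n\|_\varrho ,$$

and it remains to sum over $n$.

(b) Test with $\bar p\varrho\bar\psi$. With $X=\|\nabla\psi\|_\varrho$ and $Y=|p|\|\psi\|_\varrho$ this gives $\sigma X^2-\kappa BXY+\frac\kappa2Y^2\le\|h\|_\varrho Y$. Take $\kappa=\sigma/(2B^2)$. □

On a convex domain, $\psi\in V$ and $\Delta\psi\in L^2$ imply $\psi\in H^2$ (see [5]). For such $\psi$ and a real Lipschitz vector field $a$, Rellich's identity yields

$$2\operatorname{Re}(\Delta\psi,a\cdot\nabla\bar\psi)=\int_\Gamma a\cdot\nu\,|\partial_\nu\psi|^2d\Gamma+O(\|\nabla\psi\|^2). \tag{7}$$

We shall also use the cut-off functions $\eta_\delta=\min\{1,\rho/\delta\}$.

**Lemma 3** Under Assumption 1, $\sum_{n=1}^N\|e^n\|^2\le C\sqrt N$. Moreover, $\|u_\epsilon-v\|\to0$ as $\epsilon\to0$.

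*Proof.* Let $\sum_{n=1}^N\|h^n\|^2=1$, and define $\psi^n\in V$ backwards by

$$-\chi\Delta(\psi^n-\psi^{n+1})+L^*\psi^n=h^n,\qquad\psi^{N+1}=0. \tag{8}$$

Summation by parts gives $\sum(y^n,h^n)=\sum(f,\psi^n)=\sum(v,L^*\psi^n)$. Therefore

$$\sum_{n=1}^N(e^n,h^n)=-\chi\,(v,\Delta\psi^1).$$

By Lemma 2(a), $\|\nabla\psi^n\|\le C$ and $\sum\|\psi^n\|^2\le C$. Multiply (8) by $-\theta\Delta\psi^n$ and apply (7) with $a=\theta b$. Since $\theta\,b\cdot\nu\ge0$ on $\Gamma$, the numbers $E_n=\|\sqrt\theta\,\Delta\psi^n\|$ satisfy

$$E_n^2-E_{n+1}^2\le C+C\big(\|h^n\|+\|\psi^n\|\big)E_n .$$

Summation yields $\max E_n\le C\sqrt N$. Now (1-iii) implies

$$|(v,\Delta\psi^1)|\le\|\nabla(\eta_\delta v)\|\,\|\nabla\psi^1\|+\|(1-\eta_\delta)v/\sqrt\theta\|\,E_1\le C\big(\delta^{-1/2}+\delta^{1/2}\sqrt N\big).$$

The choice $\delta=N^{-1/2}$ proves the first claim. The second one follows, because by (6) $v-u_\epsilon$ is an Abel mean of $\{e^n\}$. □

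For the rest of this section let $\sigma=1/(4\chi)$. Functions of $p=\sigma+i\omega$ are also regarded as functions of $\omega\in\mathbb R$.

**Lemma 4** Let (1-i) and (1-ii) hold, and let $g\in H^1(\Omega)$. Then $\|F_g(\sigma+i\omega)\|$ is bounded, and

$$[g]:=\limsup_{|\omega|\to\infty}\|F_g(\sigma+i\omega)\|\le C\|g\|_{L^2(\Gamma\setminus\Gamma_0)} .$$

*Proof.* Let $\|h\|=1$, and let $\psi\in V$ solve $-\Delta\psi+pL^*\psi=h$. Then

$$(F_g(p),h)=-(g,\Delta\psi)=(\nabla g,\nabla\psi)-\int_\Gamma g\,\partial_\nu\psi\,d\Gamma. \tag{9}$$

By Lemma 2(b), $\|\nabla\psi\|+|p|\|\psi\|\le C$, and hence $\|\Delta\psi+p\,b\cdot\nabla\psi\|\le C$. Take $a=x-x_*$ with $x_*\in\Omega$, so that $a\cdot\nu\ge c_0$. Integration by parts with the antisymmetric coefficients $b_ia_j-b_ja_i$ shows that

$$|\operatorname{Im}(b\cdot\nabla\psi,a\cdot\nabla\bar\psi)|\le C\|\psi\|\|\nabla\psi\|\le C/|p| .$$

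The real part of this product is bounded. Thus the left side of (7) is bounded, and $\|\partial_\nu\psi\|_{L^2(\Gamma)}\le C$.

The term $(\nabla g,\nabla\psi)$ in (9) is bounded. It tends to zero uniformly in $h$, as one sees by approximating $\nabla g$ in $L^2$ by smooth fields with compact support. So $F_g$ is bounded and $[g]\le C\|g\|_{L^2(\Gamma)}$. In particular, the seminorm $[g]$ depends only on the trace of $g$.

Now let $g$ be smooth and supported in a small neighborhood of a point of $\Gamma_0$. There $|b\cdot\nabla\rho|\le C\rho$. Hence $g_\delta=(1-\eta_\delta)g$ satisfies $\|g_\delta\|+\|Lg_\delta\|\le C\sqrt\delta$, and Lemma 2(b) gives $[g]=[g_\delta]\le C\sqrt\delta$. Thus $[g]=0$. The traces of such functions span a dense subspace of $L^2(\Gamma_0)$, and the claim follows. □

For $\gamma\in C_c^\infty(\mathbb R)$ put $\hat\gamma(\tau)=\int\gamma(s)e^{-is\tau}ds$ and $F^\gamma=\frac1{2\pi}\hat\gamma*F$. If $F$ is the Laplace transform of $w(s)$, then $F^\gamma$ is that of $\gamma w$. Let $\Pi_\lambda$ be the Fourier projection onto $\{|\xi|\le\lambda\}$ in $L^2(\mathbb R^d)$, functions on $\Omega$ being extended by zero.

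The next lemma says that low spatial frequencies occur only for a null set of delays. It rests on the theorem of MELROSE and SJÖSTRAND ([12]; [7, Theorem 24.5.3]):

*Let $P$ be a second order operator with smooth coefficients and real Lorentzian principal symbol, on a manifold with smooth timelike boundary. Let $w$ be an extendible distribution with $Pw=0$. Then, outside the wave front set of the Dirichlet data of $w$, the boundary wave front set $WF_b(w)$ is a union of maximally extended generalized bicharacteristics.*

At a transversal boundary point, a generalized bicharacteristic continues uniquely by reflection.

**Lemma 5** Let (1-i) and (1-ii) hold, and let the trace of $g\in C^\infty(\bar\Omega)$ have compact support $G\subset\Gamma^S$. Then there is a closed set $\Sigma\subset\mathbb R$, with $\Sigma\cap(0,S)$ of measure zero, which has the following property. For every $\gamma\in C_c^\infty((0,S)\setminus\Sigma)$ there is $\lambda>0$ such that

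$$\lim_{|\omega|\to\infty}\|\Pi_{\lambda|\omega|}F_g^\gamma(\omega)\|=0 .$$

*Proof. Step 1: the wave.* Follow the rays emitted by $G$ until their delay exceeds $S$. By compactness of $G$, these pieces can be chosen within a compact set $Z\subset\bar\Omega$ which contains no singular point of $\Gamma$. Rounding off the edges, if there are any, we get a smooth convex domain $\Omega'\subset\Omega$ which coincides with $\Omega$ near $Z$.

Let $g'$ be the trace of $g$ near $G$, extended by zero to $\partial\Omega'$. Let $W(p)$ solve

$$-\Delta W+pLW=0\ \text{ in }\Omega',\qquad W=g'\ \text{ on }\partial\Omega' .$$

By Lemma 2(b) and elliptic regularity, $W$ is holomorphic and polynomially bounded in $H^2(\Omega')$ for $\operatorname{Re}p\ge\sigma$. Hence it is the Laplace transform of a distribution $w(s,x)$ with

$$Pw:=-\Delta w+\partial_sLw=0,\qquad w|_{\partial\Omega'}=\delta(s)g',\qquad w=0\ \text{ for } s<0 .$$

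The principal symbol of $P$ is $|\xi|^2-\omega\,b\cdot\xi=|\xi-\omega b/2|^2-\omega^2|b|^2/4$. It is Lorentzian since $b\ne0$, and the boundary is timelike. On the characteristic set $\omega\neq0$, and with the normalization $\omega=-1$ the bicharacteristics are the rays (2).

The wave front set of the Dirichlet data consists of the points with $s=0$, $x\in G$ and vanishing tangential part of $\xi$. Inequality (3) also holds on gliding arcs, because the equations for $x$ and $s$ are unchanged there. Therefore a generalized bicharacteristic in $WF_b(w)$, followed backwards, must reach the wave front set of the data; otherwise it would enter $\{s<0\}$. From that point on it is an emitted ray. We conclude that, for $s<S$, the set $WF_b(w)$ lies on the rays emitted by $G$, up to real multiples of the covectors.

*Step 2: the set $\Sigma$.* Choose $\beta\in C_c^\infty(\mathbb R^d)$, equal to 1 near $Z$ and supported where $\Omega$ and $\Omega'$ coincide. Let $\tilde w$ be $\beta w$, extended by zero. Define $\Sigma$ as the set of those $s$ for which $WF(\tilde w)$ contains a point $(s,x;\omega,0)$. This set is closed.

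Such a point belongs to $WF_b(w)$. This is clear in the interior. At a boundary point outside $WF_b(w)$, flatten the boundary and localize $w$. The tangential Fourier transform then decays rapidly in a cone around $(\omega,0)$, uniformly in the normal variable. Integration in that variable gives rapid decay for the extension by zero.

Now let $s_0\in\Sigma\cap(0,S)$. By Step 1, some emitted ray has delay $s_0$ either at an interior point with $\xi=0$, or at a reflection where the tangential part of $\xi$ vanishes. In the latter case the two covectors are $0$ and $-(b\cdot\nu)\nu$, so one of the adjoining arcs has $\xi\equiv0$ and $s\equiv s_0$. In both cases $s_0$ is attained at an interior point with $\xi=0$.

On regular rays and away from reflections, $(x,\xi,s)$ depends smoothly on $(\bar x,t)$, and

$$ds=\xi\cdot dx .$$

Indeed, $\dot s=\xi\cdot\dot x$ on $\{H=0\}$, and $\frac d{dt}(\xi\cdot\partial_{\bar x}x-\partial_{\bar x}s)=-\partial_{\bar x}\big(H(x,\xi)\big)=0$. The identity holds initially and survives reflections, because the initial value and the jumps of $\xi$ are normal to $\Gamma$. Thus $s_0$ is a critical value of the smooth function $s(\bar x,t)$. By Sard's theorem, $\Sigma\cap(0,S)$ has measure zero.

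*Step 3: return to $F_g$.* The distribution $\gamma e^{-\sigma s}\tilde w$ has compact support, and its wave front set misses $\{\xi=0\}$. So its Fourier transform decays rapidly in some cone $|\xi|\le\lambda|\omega|$. This is the assertion with $\beta W$ in place of $F_g$.

The two functions have the same trace on $\Gamma$, and

$$F_g-\beta W=-\mathcal R(p)\big(\Delta g+Q(p)\big),$$

where $Q$ is the Laplace transform of $q=[P,\beta]w$. By Step 1, $q$ is smooth up to the boundary for $s<S$. Write $q=q_1+q_2$, where $q_1$ is smooth with compact support in $s$, and $q_2$ is supported to the right of $\operatorname{supp}\gamma$. By Lemma 2(b), $\|\mathcal R(p)(\Delta g+Q_1)\|=O(1/|p|)$.

By the same lemma and the Paley–Wiener theorem, $\mathcal R$ is the Laplace transform of an operator-valued distribution supported in $s\ge0$. Hence $(\mathcal RQ_2)^\gamma=0$, and $\|(F_g-\beta W)^\gamma(\omega)\|\to0$. □

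We now show that the $k$-th iterate uses the frequency $\omega$ only at the delay $k/(\chi\omega^2)$.

**Lemma 6** Let Assumption 1 hold, and let $1\le j=j(k)\le R\sqrt k$ with a fixed $R$. For $k\ge2$ put

$$r=\frac{\chi p}{\chi p-1},\qquad m_k(\omega)=-\frac{r^k(1-r^j)}{2\pi p},\qquad p=\sigma+i\omega .$$

Then

$$|m_k(\omega)|\le\frac{CR\sqrt k}{k+\omega^2},\qquad e^k-e^{k+j}=\int_{\mathbb R}m_kF_v\,d\omega. \tag{10}$$

Moreover, for every bounded continuous $F:\mathbb R\to L^2(\Omega)$ and every $\gamma\in C_c^\infty(0,\infty)$,

$$\lim_{k\to\infty}\Big\|\int m_kF^\gamma d\omega-\int m_k\,\gamma\Big(\frac k{\chi\omega^2}\Big)F\,d\omega\Big\|=0. \tag{11}$$

*Proof.* On the line $\operatorname{Re}p=\sigma$ we have $|r|^{-2}=1+(2\chi^2|p|^2)^{-1}$. Hence $|r|^{-k}\ge1+k/(4\chi^2|p|^2)$ and $|1-r^j|\le Cj/|p|$, which gives the bound for $m_k$.

In (6) we have $\zeta=1/r$ and $d\zeta/(1-\zeta)=dp/p$. So $e^k-e^{k+j}$ is the residue of $r^k(1-r^j)F_v/p$ at $p=1/\chi$. By Lemma 2(b) this function is $O(|p|^{-2})$ at infinity in $\operatorname{Re}p\ge\sigma$. The residue theorem completes the proof of (10).

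By Fourier inversion and Fubini's theorem, the norm in (11) is at most

$$C\int|\hat\gamma(\tau)|\int\big|m_k(\omega+\tau)-e^{i\tau k/(\chi\omega^2)}m_k(\omega)\big|\,d\omega\,d\tau .$$

The inner integral is uniformly bounded, so it suffices to treat a fixed $\tau$. Let $0<a<1$. We have $\partial_\omega\log r=-i/(p(\chi p-1))$. In the range $a\le|\omega|/\sqrt k\le1/a$ this gives

$$m_k'=\frac{ik}{\chi\omega^2}\,m_k+O(1/k).$$

So the integrand is $O(1/k)$ on a set of length $O(\sqrt k)$. By (10), the other values of $\omega$ contribute at most $CRa+o(1)$. Let first $k\to\infty$ and then $a\to0$. □

**Theorem 1** Let Assumptions 1 and 2 be fulfilled, and let $0<\chi_k\le\bar\chi$. Then

$$\lim_{k\to\infty}\ \sup_{0<\epsilon\le1}\|u^k_\epsilon-u_\epsilon\|=0 .$$

*Proof.* By Lemma 1 it suffices to show that $\|e^k\|\to0$. Fix $R\ge1$. By Lemma 3, for large $k$ there is $j\in[1,R\sqrt k]$ with $\|e^{k+j}\|^2\le C/R$. Since $R$ is arbitrary, it is enough to prove that $z^k:=e^k-e^{k+j}$ tends to zero.

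By (4), $z^k=T^ky^j\in V$, and Lemma 2(a) gives $\|\nabla z^k\|\le\|\nabla y^j\|\le C\sqrt j$. With $\Pi=\Pi_{k^{1/3}}$ it follows that

$$\|(I-\Pi)z^k\|\le C\sqrt R\,k^{1/4-1/3}\to0. \tag{12}$$

Let $0<\eta<1$, and choose $S$ with $2(\chi S)^{-1/2}<\eta$. Recall that $v=0$ on $\Gamma_-$. By Remark 1 and Lemma 4 there is a function $g$ as in Lemma 5 with $[v-g]\le\eta$. Since $\Sigma$ is closed and $\Sigma\cap(0,S)$ is a null set, we can choose $\gamma\in C_c^\infty((0,S)\setminus\Sigma)$ with $0\le\gamma\le1$ and

$$\int_{\mathbb R}\Big(1-\gamma\Big(\frac1{\chi t^2}\Big)\Big)\frac{dt}{1+t^2}\le2\eta .$$

Lemma 6 gives

$$z^k=\int m_kF_{v-g}\,d\omega+\int m_k\Big(1-\gamma\Big(\frac k{\chi\omega^2}\Big)\Big)F_g\,d\omega+\int m_kF_g^\gamma\,d\omega+o(1).$$

By (10), the measures $|m_k|\,d\omega$ have mass at most $CR$, and their mass on intervals of length $o(\sqrt k)$ tends to zero. So the norm of the first integral has upper limit at most $CR\eta$. The same is true for the second one, by the substitution $\omega=\sqrt k\,t$ and $[g]\le[v]+1$.

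Apply $\Pi$ to the third integral. The range $|\omega|\le k^{1/3}/\lambda$ has vanishing mass. Outside this range $\|\Pi F_g^\gamma(\omega)\|\to0$ uniformly, by Lemma 5. Thus $\limsup\|\Pi z^k\|\le CR\eta$ for every $\eta$. Together with (12) this proves the theorem. □

**Corollary 1** In addition, let $\Omega$ be a polytope and $\inf\chi_k>0$. Let $V^1\subset V^2\subset\dots\subset V$ be the spaces of piecewise linear functions on a regular sequence of triangulations with mesh sizes $h_k$. Let $\tilde u^0_\epsilon=0$, and let $\tilde u^k_\epsilon\in V^k$ satisfy the Galerkin equations of the $k$-th step up to a residual of norm at most $\delta_k$ in $(V^k)'$. If

$$\sum_{k\ge1}\big(\delta_k+\sqrt k\,h_k\big)<\infty,$$

then $\sup_{0<\epsilon\le1}\|\tilde u^k_\epsilon-u_\epsilon\|\to0$.

*Proof.* Let $\psi\in V$ with $\|\nabla\psi\|=1$. The numbers $\|\nabla(T^n-T^{n-1})\psi\|^2$ are nonincreasing with sum at most 1, hence at most $1/n$. By Lemma 2(a), one of $T^{n+1}\psi,\dots,T^{n+j}\psi$ has $L^2$-norm at most $Cj^{-1/2}$. Taking $j=\lceil n^{1/3}\rceil$, we get $\|T^n\psi\|\le Cn^{-1/6}$.

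Next, split a test function by the Ritz projection onto $V^k$. Nestedness and the Aubin–Nitsche estimate show that the residual of $\tilde u^k_\epsilon$ in $V'$ is at most $\delta_k+Ch_k(1+\|\nabla\tilde u^k_\epsilon\|)$.

The exact iterates are uniformly bounded in $L^2$. Testing $(\mathrm P^k)$ with $u^k_\epsilon$ therefore gives $\|\nabla u^k_\epsilon\|\le C\sqrt k$. Each fixed discrete iterate is bounded in $V$ uniformly in $\epsilon$, and the operators $T_j$ are nonexpansive. So the discrete Gronwall lemma, applied from a sufficiently large index on, yields $\|\nabla(\tilde u^k_\epsilon-u^k_\epsilon)\|\le C$. By Lemma 1 and the first paragraph,

$$\|\tilde u^k_\epsilon-u^k_\epsilon\|\le C\sum_{j\le k}\big(\delta_j+\sqrt j\,h_j\big)(k-j+1)^{-1/6}\to0 .\qquad\square$$

We close this section with a lower bound which holds for every iterate.

**Theorem 2** Let Assumption 1 be fulfilled, let $\chi_k\equiv\chi$, and suppose that $v$ does not vanish a.e. on $\Gamma_+$. Then

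$$\lim_{\epsilon\to0}\|u^k_\epsilon-u_\epsilon\|\ge c_0\,k^{-1/4}\qquad\forall\,k\ge1 .$$

*Proof.* For fixed $k$ we have $u^k_\epsilon\to y^k$ in $V$. So by Lemma 3 the limit equals $\|e^k\|$. The sequence $D_n=\|\nabla(y^n-y^{n-1})\|$ is nonincreasing, and

$$\chi D_n=\|Le^n\|_{V'}\le C\|e^n\|. \tag{13}$$

Put $A=\int_{\Gamma_+}b\cdot\nu\,v^2d\Gamma=2(f,v)-2(\mu v,v)>0$. Testing the equation for $y^n$ with $y^n$, we get

$$\chi\big(\|\nabla y^n\|^2-\|\nabla y^{n-1}\|^2+D_n^2\big)=2(f,y^n)-2(\mu y^n,y^n)=A+O\big(\|e^n\|+\|e^n\|^2\big).$$

By (13) and Lemma 3, $\chi\|\nabla y^j\|^2\ge Aj-Cj^{3/4}$. The same computation for $z^n=T^ny^j=e^n-e^{n+j}$ gives

$$\chi\big(\|\nabla z^{n-1}\|^2-\|\nabla z^n\|^2\big)=\chi\|\nabla(z^n-z^{n-1})\|^2+2(\mu z^n,z^n)\le C\|z^n\|^2 .$$

Summing over $n\le k$ and using Lemma 3 again, we find

$$\chi\|\nabla z^k\|^2\ge Aj-Cj^{3/4}-C\sqrt{k+j}.$$

For $j=\lceil R\sqrt k\rceil$ with a large fixed $R$, the right side is at least $Aj/2$. On the other hand $\|\nabla z^k\|\le jD_k$. Hence $D_k\ge c_0k^{-1/4}$, and (13) finishes the proof. □

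By Lemma 3, the exponent $1/4$ in Theorem 2 cannot be decreased.

## 4 Applications

### 4.1 Polytopes and strictly convex domains

**Proposition 1** Let $f$ be Lipschitz continuous. Assumptions 1 and 2 hold in each of the following cases:

(a) $\Omega$ is a convex polytope and $b\ne0$ is constant;

(b) $\Omega$ is smooth and convex, (1-ii) holds, and at every point of $\Gamma$ the principal curvatures exceed $3|Db|/|b|$.

*Proof.* Let $\tau(x)$ be the time which the backward streamline from $x$ needs to leave $\Omega$. It is bounded by (1-ii), which is obvious in case (a). Integration along streamlines gives a solution $v$ of $Lv=f$ with $|v|\le C\tau$ and $|\nabla v|\le C(1+|\nabla\tau|)$.

(a) Here $\tau$ is a minimum of finitely many affine functions and vanishes on $\Gamma_-$. This gives (1-iii). The rays are billiard trajectories, and those emitted by one face are parallel. Fix a finite sequence of reflecting faces and unfold the trajectories. Those which next meet a face of dimension $d-2$ start from a set of dimension at most $d-2$. Reflections cannot accumulate, because a trajectory in a polyhedral angle has finitely many of them [17]. So Assumption 2 holds.

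(b) On a ray, $|\dot x|=|b|$ and $|\xi|\le|b|$, hence $|\ddot x|\le3|Db||b|$. By the curvature condition, $\ddot\rho<0$ at every tangency, where $\rho$ is now the signed distance, positive in $\Omega$.

Near a tangency write $\ddot\rho=-a+O(\dot\rho)$, where $a>0$ depends smoothly on $x$ and on the tangential part of $\dot x$. Then $E=\dot\rho^2+2a\rho$ is continuous at reflections and satisfies $|\dot E|\le CE$. So $E$ cannot reach zero in finite time. This excludes both tangencies and accumulating reflections on emitted rays. Moreover, $b\cdot\nu$ has a positive derivative along $b$ at its zeros, which therefore form a null set. Assumption 2 follows.

The inequality $\ddot\rho<0$ applies to streamlines, too. A streamline entering at $\bar x\in\Gamma_-$ thus stays in $\Omega$ for a time $O(|b\cdot\nu(\bar x)|)$. On it $|\nabla\tau|\le C/|b\cdot\nu(\bar x)|$, and the volume element is comparable to $|b\cdot\nu(\bar x)|\,d\Gamma\,dt$. Hence $\nabla\tau\in L^2$.

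Finally, extend $b$ smoothly. At small times $t$, the backward streamline from a point of $\bar\Gamma_-$ has distance at least $c_0t^2$ from $\Omega$. Lipschitz dependence on the initial point gives $\tau^2\le C\theta$. □

### 4.2 Oblique convection on a rectangle

**Theorem 3** Let $\Omega\subset\mathbb R^2$ be a rectangle with no side parallel to $b=(1,0)$. Let $c=0$, let $f$ be Lipschitz continuous on $\bar\Omega$, and let $0<\chi_k\le\bar\chi$. Then

$$|u^k_\epsilon(x)-u_\epsilon(x)|\le C\big(k\,\rho(x)\big)^{-1/4}\qquad\forall\,x\in\Omega,\ k\ge1,\ 0<\epsilon\le1 .$$

If, moreover, $\chi_k$ is constant and $v\not\equiv0$ on $\Gamma_+$, then $\sup_\epsilon\|u^k_\epsilon-u_\epsilon\|$ has the exact order $k^{-1/4}$.

*Proof.* In view of Lemma 1, Theorem 2 and $\rho^{-1/4}\in L^2$, it suffices to prove the pointwise bound for $e^k$. Extend $f$ by zero. For $X\in\mathbb R^2$ put $K(s,X)=0$ if $s\le0$, and otherwise

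$$K(s,X)=\frac1\pi\int_0^\infty\!\!\int_0^\pi f(Y(s))\,d\varphi\,dt,\qquad Y(s)=X+\big(s-t,\ 2\sqrt{st}\cos\varphi\big).$$

In Cartesian coordinates,

$$K(s,X)=\frac1\pi\int_{|z|+z_1<2s}\frac{f(X+z)\,dz}{\sqrt{(2s-z_1)^2-|z|^2}} .$$

The Laplace transform of this kernel is $\frac1{2\pi}e^{-pz_1/2}K_0(p|z|/2)$, with the Macdonald function $K_0$. This is the fundamental solution of $-\Delta+p\partial_1$, taken at $-z$.

Let $x^\alpha$, $\alpha\in\mathbb Z^2$, be the images of $x=x^0$ under repeated reflections in the sides, and let $s_\alpha=b\cdot(x^\alpha-x)/2$. Conjugation by $e^{px_1/2}$ turns $-\Delta+p\partial_1$ into $-\Delta+p^2/4$. So for $p>0$ the method of images yields

$$\big(p\mathcal R(p)f\big)(x)=\int e^{-ps}d\Lambda(s),\qquad\Lambda(s)=\sum_\alpha(-1)^{\alpha_1+\alpha_2}K(s-s_\alpha,x^\alpha). \tag{14}$$

The term with index $\alpha$ vanishes unless $2s>|z-x^\alpha|+z_1-x_1$ for some $z\in\bar\Omega$. Since $|z-x^\alpha|\ge|z-x|$, it is supported in $s\ge\max\{0,|x^\alpha|/2-C\}$.

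We first estimate the variation of $K$. Let $S\ge1$, $|X|\le S$ and $0\le s_1<s_2\le S$. We claim that

$$\operatorname{Var}_{(s_1,s_2]}K(\cdot,X)\le CS^{3/2}\sqrt{s_2-s_1}. \tag{15}$$

Only values $t\le CS$ contribute. The arc $Y([s_1,s_2])$ has length at most $\ell=C\sqrt S(\sqrt{s_2}-\sqrt{s_1})$, and it meets each side at most twice. So the variation of $f\circ Y$ is at most $C\ell$, plus a constant if the arc meets $\Gamma$.

For a side with normal $\nu$ we have $\nu_1\ne0$ and $\nu\cdot Y(s_1)=\text{const}-\nu_1(\sqrt t-t_*)^2$, where $|t_*|\le C\sqrt{s_1}$. If the arc meets this side, then $(\sqrt t-t_*)^2$ lies in an interval of length $C\ell$. For each $\varphi$, the set of such $t$ has measure at most $C(\ell+\sqrt{s_1\ell})$. This proves (15).

The only jump of $K(\cdot,X)$ is $K(0+,X)=\int_0^\infty f(X-tb)\,dt$. It is bounded, and it equals $v(x)$ for $X=x$. If it is nonzero for $X=x^\alpha$ with $\alpha\ne0$, then $x^\alpha\in\bar\Omega+\mathbb R_+b$. In this case $x^\alpha-x$ is a nonnegative combination of the two side directions which form acute angles with $b$. Hence $s_\alpha\ge c_0|x^\alpha-x|\ge c_0\rho(x)$.

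Thus $d\Lambda$ has the atom $v(x)$ at $0$. Together with (15) and the location of the supports, we obtain

$$\int_{(0,\infty)}s^{-1/4}e^{-s/(4\chi)}\,|d\Lambda(s)|\le C\rho(x)^{-1/4}. \tag{16}$$

Now (6), (14) and the generating function of the Laguerre polynomials $L_n$ give

$$e^k(x)=-\int_{(0,\infty)}e^{-s/\chi}L_{k-1}(s/\chi)\,d\Lambda(s).$$

It is known that $|e^{-t/2}L_{k-1}(t)|$ is at most 1 for all $t\ge0$, and at most $C(kt)^{-1/4}$ for $0<t\le k$ (see [1]). Consequently $|e^{-t}L_{k-1}(t)|\le Ce^{-t/4}(kt)^{-1/4}$ for all $t>0$, and (16) completes the proof. □

### 4.3 Focusing by a parabolic outflow boundary

**Formulation and properties of the problem**

Let $b=(1,0,\dots,0)$, $c=0$, and

$$\mathcal P=\{x\in\mathbb R^d:|x|+x_1<2\},\qquad\Omega_*=\mathcal P\cap\{x_1>-1\}.$$

The rays emitted by the paraboloid $\partial\mathcal P$ all reach its focus $0$ with the same delay $s=1$.

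**Assumption 3** $\Omega$ is a bounded Lipschitz domain with $\Omega_*\subset\Omega\subset\mathcal P$, and $f=\partial_1v$. The function $v\in H^1(\Omega)\cap C(\bar\Omega)$ is harmonic and nonnegative, vanishes on $\Gamma\cap\mathcal P$, and is positive on $\partial\mathcal P\cap\{x_1\ge-1/2\}$.

Now $F_v(p)$ solves $-\Delta F+p\partial_1F=0$ with boundary values $v$. By interior regularity, $\mathcal F(p):=F_v(p)(0)$ is holomorphic for $\operatorname{Re}p>0$, and (6) may be evaluated at $x=0$.

**Proposition 2** Under Assumption 3, for large real $p$,

$$c_0\,p^{(d-1)/2}e^{-p}\le\mathcal F(p)\le C\,p^{(d-1)/2}e^{-p}.$$

*Proof.* Put $a(p)=p^{(d-1)/2}e^{-p}$. For every unit vector $\vartheta=(\vartheta_1,\vartheta')$, the function $e^{p(x_1+\vartheta\cdot x)/2}$ solves the homogeneous equation. Let $I_p$ be its mean over the unit sphere. Let $J_p$ be its mean over the cap $\{\vartheta_1>0,\ |\vartheta'|\le1/12\}$. Then $I_p(0)=J_p(0)=1$ and $0<J_p\le CI_p$.

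On $\Gamma\cap\partial\mathcal P$ we have $1\le|x|\le C$, and Laplace's method gives $c_0\le a(p)I_p\le C$ there. On the rest of $\Gamma$, $v=0$. By the maximum principle $0\le F_v(p)\le Ca(p)I_p$, which gives the upper bound.

On $\bar\Omega_*$ we have $|x|\le3$, so $J_p\le e^{-p/8}$ wherever $x_1\le-1/2$. On the remaining part of $\partial\Omega_*$ we have $F_v(p)=v\ge c_0$ and $a(p)J_p\le C$. Hence, with a smaller $c_0$,

$$F_v(p)\ge c_0\,a(p)\big(J_p-e^{-p/8}\big)$$

on $\partial\Omega_*$, and therefore in $\Omega_*$. Evaluate this at $0$. □

**Application of the method**

By Proposition 2, the difference $u_\epsilon(0)-v(0)$ is exponentially small. Nevertheless, its algebraic factor forces a large error of the iterates.

**Theorem 4** Let Assumption 3 be fulfilled, and let $\chi_k\equiv\chi$ with an arbitrary $\chi>0$. Then

$$\limsup_{k\to\infty}\ k^{-(d-2)/4}\lim_{\epsilon\to0}|u^k_\epsilon(0)-u_\epsilon(0)|>0 .$$

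In particular, the convergence at $0$ is not uniform in $\epsilon$. For $d\ge3$ we have $\sup_{k,\epsilon}|u^k_\epsilon(0)|=\infty$, although $u_\epsilon(0)$ is bounded.

*Proof.* The factorization used in (5) shows that $u^k_\epsilon(0)$ is the Taylor polynomial of degree $k-1$ of $z\mapsto v(0)-\mathcal F(1/z)$, centered at $\chi+\epsilon$ and evaluated at $\epsilon$. Hence $u^k_\epsilon(0)\to y^k(0)$, and the inner limit equals $|e^k(0)|$.

Suppose that $e^k(0)=o(k^{(d-2)/4})$. By (6), $\mathcal G(\zeta):=\sum e^k(0)\zeta^{k-1}=\chi p\,\mathcal F(p)$. Parseval's identity gives

$$\int_0^{2\pi}|\mathcal G(te^{i\varphi})|^2d\varphi=o\big((1-t^2)^{-d/2}\big)\qquad(t\uparrow1). \tag{17}$$

We also have

$$1-|\zeta|^2=\frac{2\chi\operatorname{Re}p-1}{\chi^2|p|^2},\qquad\Big|\frac{d\zeta}{dp}\Big|=\frac1{\chi|p|^2}. \tag{18}$$

In the strip $1/\chi\le\operatorname{Re}p\le2/\chi$, the area elements therefore satisfy

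$$|\mathcal F|^2dA(p)\le C|\mathcal G|^2(1-|\zeta|^2)^{-1}dA(\zeta).$$

The part $|\operatorname{Im}p|\le R$ of the strip is mapped into $\{1-|\zeta|^2\ge c_0R^{-2}\}$ for $R\geq1$. So (17) yields

$$\mathcal E(R):=\int_{1/\chi}^{2/\chi}\!\!\int_{-R}^R|\mathcal F(\varsigma+i\omega)|^2d\omega\,d\varsigma=o(R^d). \tag{19}$$

Since $|\mathcal G(\zeta)|\le C(1-|\zeta|)^{-d}$, relation (18) also gives $|\mathcal F(p)|\le C|p|^{2d}$ for $\operatorname{Re}p\ge1/\chi$. In this half-plane the function $e^p\mathcal F(p)p^{-2d}$ is of exponential type. It is bounded on the boundary line and, by Proposition 2, on the real axis. By the Phragmén–Lindelöf theorem, applied in both quadrants, it is bounded in the whole half-plane.

Hence, for $m=2d+1$, real $q\ge4/\chi$ and $1/\chi\le\varsigma\le2/\chi$, Cauchy's formula reads

$$e^q\mathcal F(q)=\frac{(2q)^m}{2\pi}\int_{\mathbb R}\frac{e^p\mathcal F(p)}{(p+q)^m(q-p)}\,d\omega,\qquad p=\varsigma+i\omega .$$

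Average over $\varsigma$, split the range of $\omega$ dyadically, and apply the Cauchy–Schwarz inequality. By (19),

$$e^q\mathcal F(q)\le Cq^m\sum_{j\ge0}(2^jq)^{-m-1/2}\,\mathcal E(2^jq)^{1/2}=o\big(q^{(d-1)/2}\big).$$

This contradicts the lower bound in Proposition 2. □

**Example 1** Assumption 3 holds for $\Omega=\Omega_*$ and $v=x_1+1$. The problem is then $-\epsilon\Delta u+\partial_1u=1$ on a convex domain. ◇

**Example 2** Let $\Omega=\{|x'|^2+4x_1+\vartheta(x_1)<4\}$, where $\vartheta$ is smooth, $\vartheta=0$ on $[-1,\infty)$, $\vartheta''>0$ on $(-\infty,-1)$, and $\vartheta$ grows quadratically at $-\infty$. This domain is smooth with positive principal curvatures, and $\Omega_*\subset\Omega\subset\mathcal P$.

Let $v$ be the harmonic extension of smooth nonnegative boundary values as in Assumption 3. Then Proposition 1(b) applies, so that Theorems 1 and 4 hold at the same time. The iterates converge in $L^2$ uniformly in $\epsilon$, and for $d\ge3$ they are unbounded at an interior point. ◇

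**Example 3** Identify $\mathbb R^2$ with $\mathbb C$. The function $\Phi(z)=(\frac2\pi\arccos z)^2$ is holomorphic and injective on $\mathbb C\setminus(-\infty,-1]$. It maps the right half-plane onto $\mathcal P$, and $\Phi(1)=0$. On the square $Q=(0,2R)\times(-R,R)$ take

$$b=\nabla\operatorname{Re}\Phi,\qquad c=0,\qquad v=\sinh\frac{\pi(2R-x_1)}{2R}\,\cos\frac{\pi x_2}{2R},\qquad f=b\cdot\nabla v .$$

The data are analytic on $\bar Q$, the field $b$ has no zeros, and $\operatorname{div}b=0$. The side $x_1=0$ is an outflow side, and $v$ vanishes on the other sides. So Assumption 1 holds, with $\phi$ a multiple of $\operatorname{Re}\Phi$.

Under the change of variables $\Phi$, both $\Delta$ and $b\cdot\nabla$ acquire the factor $|\Phi'|^2$. The problem and its iterates are thus transformed into those for the field $(1,0)$ on $\Phi(Q)$. For large $R$, Assumption 3 holds there. By Theorem 4, there is no constant parameter $\chi$ for which the iterates converge at the point $(1,0)$ uniformly in $\epsilon$. ◇

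## 5 Conclusion

Proximal elliptic regularization was proposed in [8] in order to treat a singularly perturbed problem by means of unperturbed ones. Under Assumptions 1 and 2, Theorem 1 and Corollary 1 justify this idea in $L^2$: for a prescribed accuracy, the number of steps and the triangulations can be chosen independently of $\epsilon$. With a constant parameter, exact steps and an outflow layer, however, an $L^2$-accuracy $\eta$ for all $\epsilon$ requires at least $c_0\eta^{-4}$ steps.

The gradual formation of the layer is not a local process. The geometry of the outflow boundary can decide whether the iterates converge uniformly at a distant interior point. Theorems 3 and 4 show that both cases occur on rectangles with analytic data. The constants depend on $\chi$, so these results do not conflict with the known local estimates for a few corrections with small artificial viscosity.

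Two questions remain open. Theorem 1 gives no rate: the upper bound $k^{-1/4}$ is proved for every iterate only in the setting of Theorem 3, and under Assumption 1 alone only in the quadratic mean of Lemma 3. We also do not know whether Assumption 2 can be omitted from Theorem 1.
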